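# A Short Proof of the Inference Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graphical model is too large to re-solve after every observation, one can freeze some of its variables and optimize over the rest. Pujara, London and Getoor (2015) called the resulting change in the MAP state *inference regret*, and bounded it for strongly convex energies. We give a shorter proof of their bound, which compares the slopes of the energy at the two ends of one line segment. The only fact it needs from convex analysis is that a convex function of one variable has nondecreasing slopes. The proof also lowers the constant 3/2 in the bound to 1. An example shows that the improved bound is attained, and that its square-root dependence on the error in the frozen variables cannot be made linear.

## 1 INTRODUCTION

Collective models make many predictions at once, and each prediction can influence the others. Keeping them current as evidence arrives is expensive, so a system with a limited budget may recompute only a few. The frozen predictions may then be stale, and their errors spread to the recomputed ones. How much damage can they do?

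Pujara *et al.* (2015, Proposition 1) answered this question for models with $n$ variables in $[0,1]$, convex $B$-Lipschitz features with weights $\mathbf w$, and a quadratic prior of weight $w_p$. Let $\delta$ be the $L^1$ distance between the frozen values and the values that full inference gives to the same variables. Their proof shows that the inference regret is at most

$$\sqrt{\frac{\delta}{n}\left(\frac32+\frac{B\|\mathbf w\|_2}{w_p}\right)}. \tag{1}$$

In this paper, we prove this bound under the same hypotheses, with 1 in place of 3/2. The idea is to follow the energy along the segment from the full MAP state to the constrained one. Its slope starts out nonnegative, because the first endpoint is optimal. The prior makes the slope grow by at least $w_p$ times the squared length of the segment. The slope ends no higher than a constant times $\delta$, because the second endpoint is optimal in all but the frozen coordinates. The segment must therefore be short.

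The statement and discussion in Pujara *et al.* (2015) can also be read as placing $\delta$ outside the square root, although their proof yields Equation 1. We settle that reading as well. It follows from our bound when $\delta\ge1$, and it has a counterexample for every $0<\delta<1$.

### 1.1 RELATED WORK

The closest work is Pujara *et al.* (2015), whose argument is the only earlier proof of Equation 1 that we know. We take from it the setting, the device of overwriting the frozen coordinates one at a time, and the final passage from the $L^2$ norm to the $L^1$ norm. We replace the part of the argument that lies between these steps. Dickens *et al.* (2021) later gave stability and regret bounds for online inference in which the model itself is updated.

Deriving stability from strong convexity is a standard technique. London *et al.* (2013) used it for structured prediction. Bousquet and Elisseeff (2002) used it for regularized learning, comparing two minimizers along the segment that joins them, and our proof follows that pattern. Our estimate of the final slope is an instance of the exact penalty principle (Clarke, 1983): violating a constraint can improve a Lipschitz objective by at most its Lipschitz constant times the distance to the feasible set. We claim neither idea as new, and we prove the instances that we need.

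With more smoothness, stronger conclusions are available. Mairal (2013, Lemma B.6) shows that the minimizer of a strongly convex function is Lipschitz in a parameter, given a Lipschitz condition on the gradient with respect to that parameter. Linear hinge potentials need not satisfy this condition.

## 2 PRELIMINARIES

We use the notation of Pujara *et al.* (2015). A model has a vector of features $\mathbf f(\mathbf x,\mathbf y)$, where $\mathbf x$ is the evidence and $\mathbf y\in[0,1]^n$ is an assignment to the unknowns. Each feature is continuous and convex in $\mathbf y$, but need not be differentiable. The main examples are hinge-loss Markov random fields, or HL-MRFs (Bach *et al.*, 2013), whose features are sums of terms $(\max\{0,\varphi(\mathbf x,\mathbf y)\})^q$ with $\varphi$ affine and $q\in\{1,2\}$.

The parameters $\dot{\mathbf w}\triangleq(\mathbf w,w_p)$ consist of nonnegative feature weights $\mathbf w$ and a prior weight $w_p>0$. They determine the *energy*

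$$E(\mathbf y\,|\,\mathbf x;\dot{\mathbf w})\triangleq\mathbf w\cdot\mathbf f(\mathbf x,\mathbf y)+\frac{w_p}{2}\|\mathbf y\|_2^2 .$$

The energy is continuous and strictly convex, so it has exactly one minimizer on each nonempty closed convex subset of $[0,1]^n$. Its minimizer on the whole cube is the *maximum a posteriori* (MAP) state, $h(\mathbf x;\dot{\mathbf w})$.

## 3 INFERENCE REGRET

Under a budget of $m$ updates, the other $n-m$ variables keep prescribed values, which may be earlier predictions or revealed labels. Regret is the average amount by which this restriction moves a variable.

**Definition 1** (Pujara *et al.*, 2015). Let $m\ge1$, let $\mathcal S\subset\{1,\dots,n\}$ have $n-m$ elements, and let $\mathbf y_{\mathcal S}\in[0,1]^{\mathcal S}$. Write $h(\mathbf x,\mathbf y_{\mathcal S};\dot{\mathbf w})$ for the minimizer of the energy among the points of $[0,1]^n$ that agree with $\mathbf y_{\mathcal S}$ on $\mathcal S$. The *inference regret* is

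$$\mathfrak R_n(\mathbf x,\mathbf y_{\mathcal S};\dot{\mathbf w})\triangleq\frac1n\left\|h(\mathbf x;\dot{\mathbf w})-h(\mathbf x,\mathbf y_{\mathcal S};\dot{\mathbf w})\right\|_1 .$$

### 3.1 A REGRET BOUND FROM TWO SLOPES

Recall that the difference quotients of a convex function on $[0,1]$ are monotone. Its right derivative at 0 and its left derivative at 1 therefore exist, and the first is at most the second. Both are finite if the function is Lipschitz. Derivatives at the endpoints below are one-sided.

**Proposition 1.** *Suppose that $B\in[0,\infty)$ satisfies*

$$\|\mathbf f(\mathbf x,\mathbf y)-\mathbf f(\mathbf x,\mathbf y')\|_2\le B\,|y_i-y_i'| \tag{2}$$

*whenever $\mathbf y,\mathbf y'\in[0,1]^n$ agree outside a single coordinate $i$. For any $\mathbf x$, and any $m$, $\mathcal S$ and $\mathbf y_{\mathcal S}$ as in Definition 1, let $\hat{\mathbf y}\triangleq h(\mathbf x;\dot{\mathbf w})$ and $\delta\triangleq\|\mathbf y_{\mathcal S}-\hat{\mathbf y}_{\mathcal S}\|_1$. Then*

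$$\mathfrak R_n(\mathbf x,\mathbf y_{\mathcal S};\dot{\mathbf w})\le\sqrt{\frac{\delta}{n}\left(1+\frac{B\|\mathbf w\|_2}{w_p}\right)} .$$

**Proof** Let $K\triangleq w_p+B\|\mathbf w\|_2$. Moving one coordinate a distance $\epsilon$ within $[0,1]$ changes the energy by at most $K\epsilon$: the prior changes by at most $w_p\epsilon$, and $\mathbf w\cdot\mathbf f$ by at most $B\|\mathbf w\|_2\,\epsilon$, by Cauchy–Schwarz and Equation 2.

Let $\mathbf d\triangleq h(\mathbf x,\mathbf y_{\mathcal S};\dot{\mathbf w})-\hat{\mathbf y}$, and let $g(t)\triangleq E(\hat{\mathbf y}+t\mathbf d\,|\,\mathbf x;\dot{\mathbf w})$ for $t\in[0,1]$. This function is smallest at $t=0$, and expanding the prior shows that $g(t)-\frac{w_p}{2}\|\mathbf d\|_2^2\,t^2$ is convex. Hence

$$0\le g'(0)\le g'(1)-w_p\|\mathbf d\|_2^2 . \tag{3}$$

Now take $\hat{\mathbf y}+t\mathbf d$ and overwrite its coordinates in $\mathcal S$ with $\mathbf y_{\mathcal S}$, one at a time. They move a total distance of $(1-t)\delta$. The resulting point agrees with $\mathbf y_{\mathcal S}$, so its energy is at least the constrained minimum, $g(1)$. Thus

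$$g(1)\le g(t)+K(1-t)\delta .$$

Subtracting $g(t)$, dividing by $1-t$ and letting $t\uparrow1$ gives $g'(1)\le K\delta$. By Equation 3, $\|\mathbf d\|_2^2\le K\delta/w_p$, and the claim follows from $\frac1n\|\mathbf d\|_1\le\frac1{\sqrt n}\|\mathbf d\|_2$. ■

Since $1<3/2$, Proposition 1 implies Equation 1 for every model and budget.

The original proof also needs the Lipschitz estimate in our first paragraph and the norm comparison in our last line. In addition, it tracks the three distances among the two MAP states and a hybrid of them. It splits the target squared distance into halves, expands one half by a Pythagorean identity, and converts one of the resulting terms to an $L^1$ distance. It then applies a quadratic growth inequality for strongly convex functions, quoted without proof, at each MAP state. The slope comparison replaces all of these steps and tracks only the vector $\mathbf d$.

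One could also shorten the original proof by applying quadratic growth only at $\hat{\mathbf y}$. That shortcut gives $\|\mathbf d\|_2^2\le 2K\delta/w_p$, which is too weak to recover Equation 1.

#### 3.1.1 Tightness of the Bound

The proof of the regret bound is now complete. In this section, we use an example to show that the bound is exact in the worst case. In the example, one frozen variable drags all of the others with it.

**Proposition 2.** *For every $\delta\in(0,1]$ and every integer $n\ge2/\delta$, there are an HL-MRF on $n$ variables and an assignment $\mathbf y_{\mathcal S}$, with $\|\mathbf y_{\mathcal S}-\hat{\mathbf y}_{\mathcal S}\|_1=\delta$, for which Proposition 1 holds with equality.*

**Proof** Take $w_p=1$ and a single feature of weight 1,

$$f(\mathbf y)\triangleq(1-\delta)(1-y_1)+\delta\sum_{j=2}^n\max\{0,\;y_1-(1-\delta)-y_j\}.$$

The first term is affine and nonnegative on the cube, so it is also a hinge. The slopes of $f$ lie in $[\delta-1,\,n\delta-1]$ in the first coordinate, and in $[-\delta,0]$ in the others. Since $n\delta-1\ge1$, Equation 2 holds with $B=n\delta-1$.

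Without the sum over $j$, the energy is minimized at $(1-\delta,0,\dots,0)$. The sum is nonnegative and vanishes there, so this point is $\hat{\mathbf y}$.

Now let $\mathcal S=\{1\}$ and freeze $y_1=1$, at distance $\delta$ from $\hat y_1$. Each other variable separately minimizes $\delta\max\{0,\delta-y_j\}+y_j^2/2$, which decreases on $[0,\delta]$ and increases afterward. The constrained MAP state is therefore $(1,\delta,\dots,\delta)$. Every coordinate has moved by $\delta$, so the regret is $\delta$. The bound is $\sqrt{(\delta/n)\cdot n\delta}=\delta$ as well. ■

The same example decides whether $\delta$ can be moved outside the square root, that is, whether

$$\mathfrak R_n(\mathbf x,\mathbf y_{\mathcal S};\dot{\mathbf w})\le\delta\,\sqrt{\frac1n\left(\frac32+\frac{B\|\mathbf w\|_2}{w_p}\right)} . \tag{4}$$

If $\delta=0$ or $\delta\ge1$, then $\sqrt\delta\le\delta$, and Equation 4 follows from Proposition 1. If $0<\delta<1$, the example has regret $\delta$, while the right side of Equation 4 is $\delta\sqrt{\delta+1/(2n)}$, which is smaller for large $n$. For instance, $n=4$ and $\delta=1/2$ give regret $0.5$ and a right side below $0.4$. The ratio of the two sides is unbounded as $\delta\to0$ with $n\ge2/\delta$, so no constant factor repairs Equation 4. Equation 1 is thus the correct general form of the theorem.

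## 4 CONCLUSION

We have derived the inference regret bound of Pujara *et al.* (2015) from a comparison of two slopes. The argument improves the constant, applies directly to nonsmooth energies, and gives a bound that HL-MRFs attain. Like the original proof, it relies on being able to overwrite coordinates without leaving the domain. A natural next step is to treat hard constraints that couple frozen and free variables, where restoring feasibility also requires moving the free ones.
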